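# Sparsistency of the Hierarchical Integrative Group LASSO (HiGLASSO) for high-dimensional exposure mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of chemical mixtures can involve far more candidate main effects and interactions than subjects. HiGLASSO selects among such terms under strong heredity, but its sparsistency theorem covers only a fixed number of terms, and its proof checks only first-order conditions of a nonconvex criterion. We analyze the criterion over a bounded parameter set, with sub-Gaussian errors and eigenvalue conditions on the design. For $S$ exposures, $s_1$ true main effects and $s_2$ true interactions, we prove three results. (a) With suitable tuning, every global minimizer selects the true model and asymptotically matches oracle least squares when $s_1\log(eS/s_1)+s_2\log(es_1^2/s_2)=o(n)$. This assumes bounded group sizes, parameter bounds of the order of the true norms, and signals bounded away from zero, including every entry of each true main effect. (b) For a fixed true model, $\log S=o(n)$ and comparable penalty levels of order at most $n$, explicit tuning thresholds ensure sparsistency. We prove converses for Gaussian errors, which rule out some previously permitted tuning sequences. (c) With suitable tuning, a local minimizer with the true support exists when $s_1+s_2+\log S=o(n)$, group sizes are bounded, and the nonzero coefficients are bounded away from zero and infinity. Results (a) and (c) include the case of $o(n)$ candidate terms, which the original paper left open.

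## 1 Introduction

A biomarker panel with $S$ exposures gives $S(S-1)/2$ candidate pairwise interactions, and modeling nonlinear dose-response curves turns each candidate into a group of columns. Even a modest panel can therefore produce more columns than subjects. Selection guarantees for mixture studies should allow the dimension to grow with the sample size $n$.

Boss et al. [1] introduced HiGLASSO for this problem. It combines the multiplicative parametrization of interactions of Choi, Li and Zhu [2] with the integrative weights of Pan and Zhao [3]. It has two penalty levels $\lambda_1,\lambda_2$ and a scale $\sigma$. The theorem in [1] assumes fixed dimension, Gaussian errors, a well-conditioned design and a bounded estimator. It states that null terms are removed with probability tending to one if
$$
\min(\lambda_1,\lambda_2)/\sqrt n\to\infty,\qquad \min(\lambda_1,\lambda_2)/n\to0,\qquad \sigma\to0. \tag{1}
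$$
Its proof checks first-order conditions at the fit restricted to the true support. The theorem does not address missed effects, and the authors leave open the extension to $o(n)$ candidate terms.

Two features of the criterion complicate that extension. The penalty returns to zero for large coefficients. Also, a small main effect can carry a sizable interaction through a large, almost unpenalized multiplier. First-order conditions at zero detect neither feature.

In this paper we prove exact recovery for every global minimizer over a bounded set, in a range of dimensions that is optimal up to a logarithmic factor (Theorem 1 and Corollary 1). This result requires the true main effects to have no zero entries. For a fixed true model, we determine the conditions that must replace (1) (Theorem 2). We also extend the local statement of [1] to growing models with arbitrary zero patterns inside groups (Theorem 3). None of these results uses an irrepresentable condition.

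Section 2 reviews earlier guarantees, and Section 3 states the results. Section 4 gives examples showing that two requirements of Corollary 1 cannot be dropped. Section 5 discusses limitations. Proofs are in the Web Appendices.

## 2 Review of existing selection guarantees under heredity constraints

Let $s_1$ and $s_2$ count the true main effects and interactions, and put
$$
s=s_1+s_2,\qquad H_0=s_1\log(eS/s_1)+s_2\log(es_1^2/s_2),
$$
where the last term is zero if $s_2=0$.

### 2.1 Guarantees for linear interactions

**SHIM** [2]: This is the closest predecessor of HiGLASSO. A local minimizer of its adaptively weighted criterion has the oracle property when $S=o(n^{1/10})$.

**Convex hierarchical penalties** [4, 5]: Under restricted eigenvalue conditions, these satisfy error bounds in which each true term costs a factor $\log S$. For example, the prediction bound in [5] has order $s\log S/n$.

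**Two-stage LASSO** [6]: The first stage recovers the main effects in high dimensions under an irrepresentable condition, treating the interactions as noise.

**SHL0** [7]: Screening followed by $L_0$ penalization is selection consistent for $\log S=O(n^d)$ with $d<1/2$, under regularity conditions.

**Minimax estimation** [8]: Under a sparse Riesz condition, the minimax prediction risk has order $H_0/n$. This can be much smaller than $s\log S/n$, and it serves as our benchmark.

### 2.2 Guarantees for nonlinear interactions and nonconvex penalties

**VANISH** [9] **and sail** [10]: VANISH is sparsistent in high dimensions under irrepresentable-type conditions. The sail method has an oracle property for interactions with one designated exposure.

**Concave regularization** [11, 12]: These works obtain support recovery for global minimizers without incoherence, using nondecreasing penalties on the regression coefficients. Our threshold (5) is a version of the threshold level in [11], and a side constraint is also used in [12].

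**Reciprocal LASSO** [13]: A decreasing penalty acts as a barrier against small nonzero coefficients in a linear model. HiGLASSO behaves similarly under the tuning of Corollary 1.

These analyses do not cover a nonmonotone penalty applied to interaction multipliers.

## 3 HiGLASSO with a diverging number of exposures

### 3.1 Formulation

There are $S\ge2$ exposures. Exposure $j$ has a design block $X_j$ with $p_j\le q$ columns, and the pair $jk$ has a block $X_{jk}$ with $p_jp_k$ columns. A *term* $g$ is an exposure or a pair. The full matrix $X$ has $D$ columns. A set of terms is *hereditary* if it contains both parents of each of its pairs.

The parameter $\xi=(\beta,\eta)$ determines regression coefficients $\theta=(\beta,\gamma)$ through
$$
\gamma_{jk}=\eta_{jk}\odot(\beta_j\otimes\beta_k).
$$
We observe $y=X\theta^*+\epsilon$, where $\mathbb E\exp(v^\top\epsilon)\le\exp(\tau^2\|v\|_2^2/2)$ for all $v$. We treat $X$ as fixed. A random design independent of $\epsilon$ is handled by conditioning.

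An entry of $\eta_{jk}$ is *free* if the corresponding entry of $\beta_j^*\otimes\beta_k^*$ is zero. We set the free entries of $\eta^*$ to zero. The true support $P=P_1\cup P_2$ consists of $s_1\ge1$ exposures and $s_2$ pairs. Supports always refer to terms. The *oracle estimator* $\theta^o$ is least squares on $P$.

Write $\ell_i=\lambda_i/n>0$ and $\|u\|_n=\|u\|_2/\sqrt n$. Divided by $n$, the criterion of [1] is
$$
F(\xi)=\tfrac12\|y-X\theta\|_n^2+\ell_1\sum_j\rho(\beta_j)+\ell_2\sum_{j<k}\rho(\eta_{jk}),
\qquad \rho(v)=\|v\|_2e^{-\|v\|_\infty/\sigma}.
$$
A *HiGLASSO estimator* is any global minimizer $\hat\xi$ of $F$ over the compact set
$$
\Xi=\{\xi:\ \|\beta\|_2\le R_1,\ \|\eta\|_2\le R_2,\ \|\eta\|_\infty\le U\},
$$
where $R_1,R_2,U>0$. Taking $U=R_2$ makes the last constraint redundant.

This set replaces the boundedness assumption of [1]: an unconstrained minimizer that lies in $\Xi$ is a HiGLASSO estimator. To see why a bound is needed, suppose $\beta_j=0$. Replace the zero entries of $\beta_j$ and $\beta_k$ by $h$, and let $h\to0$ while holding $\gamma_{jk}$ at any nonzero value. Then $\|\eta_{jk}\|_\infty\to\infty$ and the added penalty vanishes. An unconstrained minimizer can thus exclude exposure $j$ only if its residual is exactly orthogonal to every interaction column of $j$.

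### 3.2 Design conditions

Let $\|v\|_{2,1}=\sum_g\|v_g\|_2$, and let $\mathcal M$ be a family of sets of terms. We use the following conditions.

- **(D0)** $\|X_gv\|_n\le K\|v\|_2$ for every term $g$ and every $v$.
- **(D1)** $\|Xv\|_n^2\ge\kappa\|v\|_2^2$ for every $v$ supported in a member of $\mathcal M$.
- **(D2)** $\|Xv\|_n^2\ge\kappa\|v\|_2^2-K'n^{-1}(\log S)\|v\|_{2,1}^2$ for every $v$.

In asymptotic statements, $\tau,\kappa,K,K'$ are fixed positive constants. The eigenvalue assumption of [1] implies all three conditions. They can also hold when $D\gg n$. Define
$$
H(\mathcal M)=\log|\mathcal M|+\max_{L\in\mathcal M}(\text{number of columns of }X_L).
$$

**Proposition 1** (Random designs): Suppose that the rows of $X$ are independent copies of a vector $W$ satisfying $\|W_g\|_2\le K$ for all $g$ and
$$
\Pr(|W^\top v|\ge\alpha\|v\|_2)\ge\alpha>0\quad\text{for all }v. \tag{2}
$$
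Then (D0) holds. There are $c,K'>0$, depending only on $\alpha,q,K$, such that with probability at least $1-2e^{-cn}$, condition (D1) holds if $H(\mathcal M)\le cn$, and (D2) holds if $\log S\le cn$. In both cases $\kappa=\alpha^3/2$.

Condition (2) holds, with $\alpha$ independent of $S$, for product interactions of independent exposures whose basis vectors are centered, uniformly bounded and have identity covariance.

*Proof:* See Web Appendix A.3.

### 3.3 Exact recovery by global minimizers

Let $b_1$ be the smallest absolute entry of the vectors $\beta_j^*$, $j\in P_1$. Let $b_2=\min_{jk\in P_2}\|\eta_{jk}^*\|_\infty$, with $b_2=\infty$ if $s_2=0$. Assume $b_1>0$, and fix real numbers $0<t_i\le b_i$ and $x\ge1$. Put
$$
m_1=\min\{S,\ s_1+\lceil R_1^2/t_1^2\rceil\},\qquad m_2=s_2+\lceil R_2^2/t_2^2\rceil .
$$
In this subsection, $\mathcal M$ consists of the hereditary sets $L\supseteq P$ with at most $m_1$ exposures and $m_2$ pairs. Define the noise levels
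$$
\delta_1^2=\frac{3\tau^2(q^2m_1+\log S+x)}{\kappa n},\qquad
\delta_2^2=\frac{3\tau^2(q^2+2\log s_1+x)}{\kappa n},\qquad
r^2=\frac{3\tau^2\{H(\mathcal M)+x\}}{n}.
$$
The tuning enters through
$$
\Lambda=\min\Big\{\frac{\ell_1e^{-t_1/\sigma}}{1+R_1R_2},\ \frac{\ell_2e^{-t_2/\sigma}}{R_1^2}\Big\},\qquad
\omega=\sum_{i=1}^2\ell_i\sqrt{s_i}\,R_i\,e^{-0.9b_i/\sigma}.
$$
Here $\Lambda$ is the effective group LASSO level on small terms, and $\omega$ bounds the penalty at the oracle estimator.

**Theorem 1** (Exact recovery and oracle property): Assume (D0), (D1) and $2\xi^*\in\Xi$. Suppose that
$$
t_1\ge100\delta_1,\qquad b_1^2t_2\ge100\delta_2, \tag{3}
$$
$$
\Lambda\ge4Kr,\qquad \omega\le\tau^2/n. \tag{4}
$$
With probability at least $1-6e^{-x}$, every HiGLASSO estimator satisfies
$$
\{g:\hat\theta_g\ne0\}=P,\qquad \|\hat\theta-\theta^o\|_2^2\le5\omega/\kappa .
$$

*Proof:* See Web Appendix B.1.

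The interaction noise level $\delta_2$ does not involve $S$. If $t_i\le b_i/2$, condition (4) can always be met by taking $\ell_i$ proportional to $e^{t_i/\sigma}$ and $\sigma$ small. The next result gives an explicit choice.

**Corollary 1** (Growing models): Suppose that $q$ is bounded and $b_1,b_2\ge b$ for a constant $b>0$. Let $2\xi^*\in\Xi$, with $R_1^2=O(s_1)$ and $R_2^2=O(s_2+1)$. Fix $0<t\le b/5$, assume (D0) and (D1) with $t_1=t_2=t$, and take
$$
\lambda_1=\lambda_2=n^3,\qquad\sigma=t/\log n.
$$
Then $H(\mathcal M)=O(H_0)$. If $H_0=o(n)$, every HiGLASSO estimator has support $P$ with probability tending to one, and $\sqrt n\|\hat\theta-\theta^o\|_2\to0$ in probability.

*Proof:* See Web Appendix B.2.

Since $H_0=O(D)$, the corollary covers $D=o(n)$ with no restriction on the number of true terms. For the designs of Proposition 1, condition (D1) holds with probability tending to one throughout the range $H_0=o(n)$. For instance, we may take $s_1\asymp n^{0.4}$, $s_2\asymp n^{0.8}$ and $\log S\asymp n^{0.5}$, although then $s\log S\gg n$.

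**Remark 1** (Optimality of the range): Let the errors be independent $N(0,\tau^2)$ and assume (D0). Take $q=1$, $s_1\le S/2$ and $s_2\le\binom{s_1}2/2$. The hereditary models with coefficients in $\{0,1\}$ number $N=\binom S{s_1}\binom{s_1(s_1-1)/2}{s_2}$, and $\log N\asymp H_0$. Each has $\|X\theta^*\|_n\le Ks$. The Gaussian channel bound limits the mutual information between the model and $y$ to $\frac n2\log(1+K^2s^2/\tau^2)$. By Fano's inequality, uniformly consistent selection by any method requires $H_0=O(n\log(es))$.

### 3.4 Necessary and sufficient tuning conditions

We now return to penalty levels of the size used in [1] and allow zero entries in true main effects. We use two standing conditions.

- **(A)** The size $q$ is bounded, $\xi^*\in\Xi$, and the nonzero entries of $\xi^*$ have absolute values in $[b,1/b]$ for a constant $b\in(0,1]$. If some $\beta_j^*$ with $j\in P_1$ has a zero entry, then $R_2\ge qs_1U$.
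- **(T)** $\max(\lambda_1,\lambda_2)=O(n)$, $\ \sigma\log(es)\to0$, and $\sigma\log(\lambda_1/\lambda_2)\to0$.

For a fixed model with $\lambda_1\asymp\lambda_2$, condition (1) implies (T). Define the thresholds and the bias level
$$
T_i=\sigma\log(1+\ell_i/\sigma),\qquad B=s\max(\ell_1,\ell_2)\,e^{-b/(2\sigma)}. \tag{5}
$$
Call a null pair *eligible* if both parents belong to $P_1$. An eligible pair is *degenerate* if the true main effect of either parent has a zero entry. This can happen when a linear effect is expanded in a polynomial basis.

**Theorem 2** (Tuning thresholds for sparsistency): Let the true terms, their coefficients and $R_1,R_2,U$ be fixed, with $\xi^*$ satisfying the constraints of $\Xi$ strictly. Let $\log S=o(n)$, and assume (D0), (D2), (A) and (T). There are constants $C_0,c_0>0$ for which the following statements hold.

(a) Suppose that

- **(C1)** $\sqrt n\,T_1\to\infty$ and $\sqrt n\,T_2\to\infty$;
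- **(C2)** $T_1\ge C_0\sqrt{(\log S)/n}$ for all large $n$;
- **(C3)** if a degenerate pair exists, $\lambda_2e^{-U/\sigma}/(1+nB^2)\to\infty$.

Then every HiGLASSO estimator has support $P$ with probability tending to one, and $\|\hat\theta-\theta^*\|_2=O_p(n^{-1/2}+B)$.

(b) Let the errors be independent $N(0,\tau^2)$, and suppose that a null exposure and an eligible pair exist. If, with probability tending to one, some HiGLASSO estimator has $\hat\theta_{P^c}=0$, then (C1) holds and (C2) holds with $c_0$ in place of $C_0$. If also $B=O(n^{-1/2})$, then (C3) holds.

*Proof:* See Web Appendices B.3 and B.4.

The theorem is informative even in fixed dimension. In the setting of part (b), fix $S$ and take $\lambda_1=\lambda_2=n^a$ with $1/2<a<1$. Condition (1) permits every sequence $\sigma\to0$.

- If there is no degenerate pair, HiGLASSO is sparsistent if and only if $\sigma\sqrt n\log n\to\infty$. Indeed, $T_i$ increases with $\sigma$, and $\sqrt nT_i\to h(a-1/2)$ at $\sigma=h/(\sqrt n\log n)$.
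- If there is a degenerate pair, sparsistency fails whenever $\sigma\log n\to0$.

Thus (1) is not sufficient for the global minimizer when boundedness is imposed as a constraint.

### 3.5 Exact recovery by a local minimizer

For local minimizers, a direct analogue of (1) does suffice, and the true model may grow.

**Theorem 3** (Local sparsistency): Assume (D0), (D1) with $\mathcal M=\{P\}$, (A) and (T). Suppose that
$$
\min(\lambda_1,\lambda_2)\big/\sqrt{n(s+\log S)}\to\infty.
$$
With probability tending to one, every minimizer $\tilde\xi$ of $F$ over $\{\xi\in\Xi:\xi_{P^c}=0\}$ is a local minimizer over $\Xi$, and $\tilde\theta$ has support $P$. Moreover, $\|\tilde\theta-\theta^*\|_2=O_p(\sqrt{s/n}+B)$.

*Proof:* See Web Appendix B.5.

Such tuning exists with $\lambda_1=\lambda_2=o(n)$ whenever $s+\log S=o(n)$, and in particular whenever $D=o(n)$.

## 4 Examples

### 4.1 Setting

Corollary 1 uses penalty levels much larger than $n$ and excludes zero entries in true main effects. We show that neither feature can be removed in general, even for orthogonal designs with $D=o(n)$.

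Let $X^\top X=nI$ and let the errors be independent $N(0,\tau^2)$. Two-level orthogonal arrays of strength four give such designs with product interactions [14]. Take $S=m+1$. The first $m$ exposures are scalar, and all their main effects and pairwise interactions equal one. Exposure $S$ has no true interactions. Set
$$
R_1=2\sqrt{m+1},\qquad R_2=U=2\|\eta^*\|_2,\qquad\sigma\le1.
$$
Let $\mathcal E$ be the event that some HiGLASSO estimator has support $P$ and satisfies $\|\hat\theta-\theta^*\|_\infty\le0.1$.

### 4.2 Results

**Proposition 2** (Two obstructions):

(a) If $\beta_S^*=0$ is scalar, $m/n^{1/3}\to\infty$ and $\max(\lambda_1,\lambda_2)=O(n)$, then $\Pr(\mathcal E)\to0$.

(b) If $\beta_S^*=(1,0)^\top$ and $m/\log n\to\infty$, then $\limsup\Pr(\mathcal E)\le1/2$ for all sequences $\lambda_1,\lambda_2$.

*Proof:* See Web Appendix B.6.

For the model in part (a), the tuning of Corollary 1 gives $\Pr(\mathcal E)\to1$.

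## 5 Discussion

Under the stated design and signal conditions, HiGLASSO recovers the true model with $o(n)$ candidate terms and far beyond. The sample size is governed by $H_0$, the complexity that also determines the minimax risk under strong heredity. The scale $\sigma$ has a larger role than (1) suggests, because shrinking it too quickly removes the penalty from noise as well as from signal.

Several limitations remain. We do not prove that the descent algorithm of [1] reaches the minimizers studied here. The tuning in Corollary 1 uses a lower bound on the signal and radii of the correct order, and its range leaves a factor $\log(es)$ to the bound in Remark 1. Theorem 2 does not identify the constant in (C2), and its converse for (C3) assumes $B=O(n^{-1/2})$. Finally, as in the theorem of [1], the basis expansion is assumed to be exact.

## Web Appendix A: Preliminary results

### A.1. *Notation and noise bounds*

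For a set of terms $L$, the vector $v_L$ agrees with $v$ on $L$ and vanishes elsewhere. Let $\mathrm{Pen}_L$ be the part of the penalty $\mathrm{Pen}$ in $F$ indexed by $L$. Let $\Pi_L$ be the orthogonal projection onto the column space of $X_L$. Put
$$
\langle u,v\rangle_n=u^\top v/n,\qquad \tilde\epsilon=(I-\Pi_P)\epsilon,\qquad \nu=\sqrt{(\log S)/n}.
$$
Constants $C,c$ may change between lines. They depend only on quantities held fixed in the statement being proved.

For an orthogonal projection $\Pi$ of rank at most $d$, the inequality of [15] states that $\|\Pi\epsilon\|_2^2\le\tau^2(d+2\sqrt{dx}+2x)$ with probability at least $1-e^{-x}$. Hence
$$
\Pr\{\|\Pi\epsilon\|_2^2>3\tau^2(d+x)\}\le e^{-x}. \tag{6}
$$
There are at most $S^2$ terms, so (D0) and a union bound give, for bounded $q$,
$$
z:=\max_g\|X_g^\top\epsilon\|_2/n\le C\nu+O_p(n^{-1/2}). \tag{7}
$$

If $L$ is hereditary and $\xi\in\Xi$, then $\xi_L\in\Xi$ has regression coefficients $\theta_L$, and
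$$
F(\xi)-F(\xi_L)=\tfrac12\|X\theta_{L^c}\|_n^2-\langle y-X\theta_L,X\theta_{L^c}\rangle_n+\mathrm{Pen}_{L^c}(\xi). \tag{8}
$$
At a minimizer, $\hat\gamma_{jk}=0$ implies $\hat\eta_{jk}=0$. Otherwise, deleting $\hat\eta_{jk}$ would lower the penalty without changing the fit.

### A.2. *Properties of the penalty*

**Lemma 1.** Let $T=\sigma\log(1+\ell/\sigma)$. Then $\ell e^{-T/\sigma}\le T$, and:

1. $\|v\|_2^2+\ell\rho(v)\ge T\|v\|_2$ for every $v$.
2. $\ell\rho(v)\ge T\|v\|_2/2$ if $\|v\|_\infty\le T/2$.
3. $\ell\rho(v)\ge\min\{T^2/4,\ \ell Ue^{-U/\sigma}\}$ if $T/2\le\|v\|_\infty\le U$.

*Proof.* Put $a=\ell/\sigma$. The first claim is the inequality $a/(1+a)\le\log(1+a)$. For $u\ge0$,
$$
u+ae^{-u}\ge u+\log(1+ae^{-u})=\log(e^u+a)\ge\log(1+a).
$$
Thus $t+\ell e^{-t/\sigma}\ge T$ for all $t\ge0$. Taking $t=\|v\|_\infty$ gives parts 1 and 2. Part 3 follows because $te^{-t/\sigma}$ attains its minimum on $[T/2,U]$ at an endpoint. ∎

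**Lemma 2.** For $\xi\in\Xi$,
$$
\|\gamma_{jk}\|_2\le R_1^2\|\eta_{jk}\|_2,\qquad \sum_{k\ne j}\|\gamma_{jk}\|_2\le R_1R_2\|\beta_j\|_2. \tag{9}
$$
In the setting of Section 3.3, define $L=L_1\cup L_2$ by
$$
L_1=P_1\cup\{j:\|\beta_j\|_\infty>t_1\},\qquad L_2=P_2\cup\{jk:\ j,k\in L_1,\ \|\eta_{jk}\|_\infty>t_2\}.
$$
Then $L\in\mathcal M$ and $\mathrm{Pen}_{L^c}(\xi)\ge\Lambda\|\theta_{L^c}\|_{2,1}$.

*Proof.* We have $\|\gamma_{jk}\|_2\le\|\eta_{jk}\|_2\|\beta_j\|_2\|\beta_k\|_2$. This and Cauchy–Schwarz give (9). The Euclidean constraints give $|L_i|\le m_i$, and $L$ is hereditary by construction.

Let $a_1=\sum_{j\notin L_1}\|\beta_j\|_2$. Let $a_2$ be the sum of $\|\eta_{jk}\|_2$ over pairs outside $L_2$ with both parents in $L_1$. The last claim follows from
$$
\mathrm{Pen}_{L^c}(\xi)\ge\ell_1e^{-t_1/\sigma}a_1+\ell_2e^{-t_2/\sigma}a_2,\qquad
\|\theta_{L^c}\|_{2,1}\le(1+R_1R_2)a_1+R_1^2a_2.\quad∎
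$$

**Lemma 3.** Assume (A) and $\sigma\le1$. Let $\xi$ minimize $F$ either over $\Xi$ or over $\{\xi\in\Xi:\xi_{P^c}=0\}$. With $\Delta=\theta-\theta^*$,
$$
\tfrac12\|X\Delta\|_n^2+\mathrm{Pen}_{P^c}(\xi)\le\langle\epsilon,X\Delta\rangle_n+CB\|\Delta\|_2. \tag{10}
$$
If $\theta_{P^c}=0$ and the eigenvalues of $X_P^\top X_P/n$ are at least $\kappa/2$, then
$$
\|\Delta\|_2+\|X\Delta\|_n\le C(B+\|\Pi_P\epsilon\|_n). \tag{11}
$$

*Proof.* Form $\xi'$ from $\xi^*$ by copying the free entries of $\eta_{jk}$, $jk\in P_2$, from $\xi$. Its regression coefficients are $\theta^*$. It belongs to $\Xi$, because either $\xi'=\xi^*$, or $\|\eta'\|_\infty\le U$ and $\|\eta'\|_2\le qs_1U\le R_2$.

Fix $g\in P$ and put $v=\xi_g'$, so that $\|v\|_\infty\ge b$ and $\|v\|_2\le q\|v\|_\infty$. We claim that
$$
\rho(v)-\rho(\xi_g)\le Ce^{-b/(2\sigma)}\|\Delta\|_2. \tag{12}
$$
If $\|\Delta\|_2>b/2$, this follows from $\rho(v)\le Ce^{-b/(2\sigma)}$.

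Otherwise, each non-free multiplier is an entry of $\gamma$ divided by a product of absolute value at least $b^2/4$. Therefore $d:=\|\xi_g-v\|_2\le C\|\Delta\|_2$. The triangle inequality gives
$$
\rho(\xi_g)\ge\rho(v)(1-d/\|v\|_2)_+(1-d/\sigma)_+.
$$
Hence
$$
\rho(v)-\rho(\xi_g)\le d\,(1+\|v\|_2/\sigma)e^{-\|v\|_\infty/\sigma}\le Cd\,e^{-b/(2\sigma)},
$$
which proves (12).

Summing (12) over $P$ and expanding $F(\xi)\le F(\xi')$ gives (10). If $\theta_{P^c}=0$, the right side of (10) is at most $(\|\Pi_P\epsilon\|_n+CB)\|X\Delta\|_n$, which gives (11). ∎

Since $T_i\ge(\log2)\min(\ell_i,\sigma)$, condition (T) implies
$$
T_i\to0,\qquad B=o(\ell_i),\qquad B=o(\sigma),\qquad B=o(T_i)\qquad(i=1,2). \tag{13}
$$

### A.3. *Proof of Proposition 1*

We follow the small-ball and sparsification arguments of [16, 17]. Condition (D0) is immediate.

Fix $d$ columns. The sets $\{w:|w^\top v|\ge\alpha\}$, for unit vectors $v$ on these columns, are unions of two half-spaces. They form a class of VC dimension $O(d)$. The expected maximal difference between their empirical and true probabilities is therefore at most $C\sqrt{d/n}$ [18, Section 8.3]. If $d\le cn$, the bounded differences inequality makes this difference at most $\alpha/2$, except with probability $e^{-n\alpha^2/8}$. On that event, $\|Xv\|_n^2\ge\alpha^3\|v\|_2^2/2$. A union bound over $\mathcal M$ proves (D1).

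The same argument covers all sets of at most $k=\lfloor cn/\log S\rfloor$ terms. Given $v\ne0$, draw a term $g$ with probability $\|v_g\|_2/\|v\|_{2,1}$, and form the vector equal to $\|v\|_{2,1}v_g/\|v_g\|_2$ on $g$ and zero elsewhere. Let $\bar v$ be the average of $k$ independent copies. It has mean $v$, so
$$
\kappa\|v\|_2^2\le\kappa\,\mathbb E\|\bar v\|_2^2\le\mathbb E\|X\bar v\|_n^2\le\|Xv\|_n^2+K^2\|v\|_{2,1}^2/k.
$$
This proves (D2).

For independent exposures, the entries of $W$ are orthonormal in $L^2$. Write
$$
W^\top v=\sum_jW_j^\top h_j,\qquad h_j=v_j+\sum_{k<j}V_{kj}W_k,
$$
where $V_{kj}$ arranges $v_{kj}$ as a matrix. For martingale differences, the Burkholder and Minkowski inequalities give $\|\sum d_i\|_{L^4}^2\le C\sum\|d_i\|_{L^4}^2$. Apply this to the outer sum and then to each coordinate of $h_j$. Boundedness gives $\|W^\top v\|_{L^4}\le C\|v\|_2$, and the Paley–Zygmund inequality yields (2). ∎

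## Web Appendix B: Sparsistency proofs

### B.1. *Proof of Theorem 1*

We charge each departure from the true model for the noise that it can fit. This is in the spirit of the analysis of exhaustive search in [19].

**Step 1: three events.** Let $J$ be a set of exposures with $|P_1\cup J|\le m_1$, and let $I$ be a set of pairs within $P_1$. Let $M(J,I)$ consist of $P$, $J$, $I$, and all pairs within $P_1\cup J$ that have a parent in $J$. We claim that, with probability at least $1-6e^{-x}$,
$$
\max_{L\in\mathcal M}\|\Pi_L\tilde\epsilon\|_n\le r, \tag{14}
$$
$$
\max_{g\in P}\|\theta^o_g-\theta^*_g\|_2\le\delta_2, \tag{15}
$$
$$
\|\Pi_{M(J,I)}\tilde\epsilon\|_n^2\le\kappa(|J|\delta_1^2+|I|\delta_2^2)\quad\text{for all }J,I. \tag{16}
$$

For $L\supseteq P$ we have $\Pi_L\tilde\epsilon=(\Pi_L-\Pi_P)\epsilon$. So (6) and a union bound show that (14) fails with probability at most $e^{-x}$.

Each $\theta_g^o-\theta_g^*$ is a linear image of $\epsilon$ under a map of rank at most $q^2$ and operator norm at most $(\kappa n)^{-1/2}$. Since $|P|\le s_1^2$, (15) also fails with probability at most $e^{-x}$.

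For (16), the projection $\Pi_{M(J,I)}-\Pi_P$ has rank at most $q^2(m_1|J|+|I|)$. Apply (6) with $x$ replaced by $|J|(\log S+x)+|I|(2\log s_1+x)$. The case $J=I=\emptyset$ is trivial. The remaining failure probabilities sum to at most
$$
(1+e^{-x}/S)^S(1+e^{-x}/s_1^2)^{s_1^2}-1\le\exp(2e^{-x})-1\le4e^{-x}.
$$

We work on these three events. Since $R_1\ge2t_1$, every term belongs to some member of $\mathcal M$. Thus (D0) and (14) give
$$
\max_g\|X_g^\top\tilde\epsilon\|_2/n\le Kr\le\Lambda/4. \tag{17}
$$

**Step 2: the oracle estimator is feasible.** Note that $\delta_2\le\delta_1\le b_1/100$. By (15), each entry of $\beta^o_j$, $j\in P_1$, is within one percent of its true value. For $jk\in P_2$, define $\eta_{jk}^o$ by dividing $\gamma_{jk}^o$ entrywise by $\beta_j^o\otimes\beta_k^o$. Set the other multipliers to zero.

Then $\eta_{jk}^o=f\odot(\eta_{jk}^*+d)$, where the entries of $f$ lie in $[0.98,1.03]$ and
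$$
\|d\|_2\le\delta_2/b_1^2\le\|\eta_{jk}^*\|_\infty/100.
$$
Consequently, $0.9\|\xi_g^*\|\le\|\xi_g^o\|\le1.1\|\xi_g^*\|$ in both the Euclidean and the maximum norm. Since $2\xi^*\in\Xi$, we have $\xi^o\in\Xi$. Cauchy–Schwarz gives $\mathrm{Pen}(\xi^o)\le\omega$.

**Step 3: large errors dominate the noise they fit.** Let $L$ be the set of Lemma 2 for $\hat\xi$, and put
$$
\Delta=\hat\theta-\theta^o,\qquad u=\|X\Delta_L\|_n,\qquad a=\|\hat\theta_{L^c}\|_{2,1},\qquad\zeta=\|\Pi_L\tilde\epsilon\|_n.
$$
Let $J=\{j\in L_1:\|\Delta_j\|_2\ge t_1/4\}$. It contains $L_1\setminus P_1$, so $L_1=P_1\cup J$. Let $I$ consist of the pairs in $L_2\setminus P_2$ with neither parent in $J$. Then $L\subseteq M(J,I)$.

For $j\in P_1\setminus J$, every entry of $\hat\beta_j$ has absolute value at least $0.74b_1$. Hence $\|\Delta_{jk}\|_2\ge b_1^2t_2/2$ for $jk\in I$. By (D1), (3) and (16),
$$
u^2\ge\kappa\Big(\frac{|J|t_1^2}{16}+\frac{|I|b_1^4t_2^2}{4}\Big)\ge625\kappa(|J|\delta_1^2+|I|\delta_2^2)\ge625\zeta^2. \tag{18}
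$$

**Step 4: there are no large errors.** Expand $F(\hat\xi)\le F(\xi^o)$ using $y=X\theta^o+\tilde\epsilon$. Lemma 2 and (17) give
$$
\tfrac12\|X\Delta\|_n^2+\tfrac34\Lambda a\le\zeta u+\omega. \tag{19}
$$
Since $\zeta\le r$ and $u\le\|X\Delta\|_n+Ka$,
$$
\zeta u\le\tfrac12\|X\Delta\|_n^2+\tfrac12r^2+\tfrac14\Lambda a.
$$
Also $\omega\le\tau^2/n\le r^2/6$. It follows that $a\le2r^2/\Lambda\le\Lambda/(8K^2)$. Therefore
$$
\tfrac12\|X\Delta\|_n^2\ge\tfrac14u^2-\tfrac12K^2a^2\ge\tfrac14u^2-\tfrac1{16}\Lambda a.
$$
Substitute this and $\zeta\le u/25$ into (19). We obtain
$$
u^2\le5\omega\le5\tau^2/n\le\min(\kappa\delta_2^2,r^2). \tag{20}
$$
Comparison with (18) forces $J=I=\emptyset$, and hence $L=P$.

**Step 5: the remaining null terms vanish.** We have $y-X\hat\theta_P=\tilde\epsilon-X\Delta_P$. By (8), Lemma 2, (17) and (20),
$$
0\ge F(\hat\xi)-F(\hat\xi_P)\ge(\Lambda-Kr-Ku)a\ge\Lambda a/2.
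$$
Thus $a=0$. Now (D1) and (20) give $\|\Delta\|_2^2\le5\omega/\kappa\le\delta_2^2$.

For $g\in P$, we have $\|\hat\theta_g-\theta_g^*\|_2\le2\delta_2$, whereas $\|\theta_g^*\|_2\ge\min(b_1,b_1^2b_2)\ge100\delta_2$. Every true term is therefore selected. ∎

### B.2. *Proof of Corollary 1*

Here $m_1=O(s_1)$ and $m_2=O(s_2+1)$. Put $k=\min(m_2,m_1^2)$, so that $k\ge s_2+1$. Choosing the exposures first and then the pairs gives
$$
\log|\mathcal M|\le m_1\log(eS/m_1)+k\log(em_1^2/k)=O(H_0).
$$
Each member has $O(s)$ columns and $s\le H_0$, so $H(\mathcal M)=O(H_0)$.

Take $x=\log n$. Since $\log S\le H_0=o(n)$, the quantities $\delta_1,\delta_2,r$ tend to zero, and (3) holds for large $n$. We have $\ell_ie^{-t/\sigma}=n$, so $\Lambda\ge cn/s\to\infty$. Finally, $\omega=O(n^2s\,n^{-4.5})=o(n^{-3/2})$. Thus (4) holds for large $n$, and Theorem 1 applies. ∎

### B.3. *Proof of Theorem 2(a)*

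We may assume $\kappa\le1$. All inequalities below hold with probability tending to one, simultaneously for all minimizers.

Let $Q$ consist of $P_1$ and all pairs within $P_1$. This set has fixed size. Put
$$
\Delta=\hat\theta-\theta^*,\qquad w=B+\|\Pi_Q\epsilon\|_n,\qquad a=\sum_{j\notin P_1}\|\hat\beta_j\|_2,\qquad G=\ell_1\sum_{j\notin P_1}\rho(\hat\beta_j).
$$
Then $w=O_p(B+n^{-1/2})$, and $w=o_p(T_i)$ by (13) and (C1). By (9) and Lemma 1,
$$
\|\hat\theta_{Q^c}\|_{2,1}\le(1+R_1R_2)a,\qquad \|\hat\theta_{Q^c}\|_2^2+G\ge\sum_{j\notin P_1}\|\hat\beta_j\|_2^2+G\ge T_1a. \tag{21}
$$
Since $G\le F(\xi^*)=\frac12\|\epsilon\|_n^2+o(1)\le C$, we have $T_1a\le R_1^2+G\le C$. Together with (7), (C1) and (C2), this gives
$$
(z+w+\nu^2a)/T_1\le C/C_0+C/C_0^2+o_p(1), \tag{22}
$$
where $C$ does not depend on $C_0$.

**Step 1: estimation error.** Condition (D2) and (21) give $\|X\Delta\|_n^2\ge\frac\kappa2\|\Delta\|_2^2-C\nu^2a^2$. Also $\langle\epsilon,X\Delta\rangle_n\le Cw\|\Delta\|_2+Cza$. Substituting into (10) and using (21),
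$$
\tfrac\kappa8\|\Delta\|_2^2+\tfrac\kappa8T_1a\le Cw\|\Delta\|_2+C(z+\nu^2a)a.
$$
For large $C_0$, (22) bounds the last term by $\kappa T_1a/8$. Hence $\|\Delta\|_2\le Cw$. This proves the rate and shows that no true term is missed.

**Step 2: null exposures.** We now have $\max_g\|X_g^\top(y-X\hat\theta_Q)\|_2/n\le z+Cw$. Apply (8) with $L=Q$, followed by (D2) and (21):
$$
0\ge\big\{\tfrac\kappa2T_1-C(z+w+\nu^2a)\big\}a.
$$
For large $C_0$, the expression in braces is positive by (22). Thus $a=0$ and $\hat\theta_{Q^c}=0$.

**Step 3: eligible pairs.** On vectors supported in $Q$, condition (D2) gives $\|Xv\|_n^2\ge\kappa\|v\|_2^2/2$. For $g\in Q$, we have $\|X_g^\top(y-X\hat\theta_P)\|_2/n\le C_1w$ for a constant $C_1$. So (8) with $L=P$ yields
$$
0\ge\sum_{jk\in Q\setminus P}\Big\{\tfrac\kappa4\|\hat\gamma_{jk}\|_2^2-C_1w\|\hat\gamma_{jk}\|_2+\ell_2\rho(\hat\eta_{jk})\Big\}. \tag{23}
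$$
A summand is zero if $\hat\eta_{jk}=0$. We show that it is positive otherwise, by considering three cases.

- If $\|\hat\gamma_{jk}\|_2\ge4C_1w/\kappa$, the first two terms have a nonnegative sum and the penalty is positive.
- If $\|\hat\eta_{jk}\|_\infty\le T_2/2$, Lemma 1 and (9) bound the summand below by $(T_2/2-C_1R_1^2w)\|\hat\eta_{jk}\|_2>0$.
- In the remaining case, $\|\hat\gamma_{jk}\|_2<4C_1w/\kappa$ and $\|\hat\eta_{jk}\|_\infty>T_2/2$. For a nondegenerate pair this is impossible, because Step 1 gives $\|\hat\gamma_{jk}\|_2\ge(b/2)^2T_2/2$. For a degenerate pair, Lemma 1 bounds the summand below by $\min\{T_2^2/4,\ell_2Ue^{-U/\sigma}\}-Cw^2$. This is positive by (C1), (13) and (C3).

Therefore (23) forces $\hat\eta_{jk}=0$ for every eligible pair. ∎

### B.4. *Proof of Theorem 2(b)*

Suppose that a minimizer has $\hat\theta_{P^c}=0$, and hence $\hat\xi_{P^c}=0$. Put $V=\|\Pi_P\epsilon\|_2=O_p(1)$ and $w=B+V/\sqrt n$. By (11), $\|\Delta\|_2+\|X\Delta\|_n\le Cw$, where $\Delta=\hat\theta-\theta^*$.

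For a column $h$ of a null term, define
$$
Z_h=h^\top\tilde\epsilon/\sqrt n,\qquad \chi_h=h^\top(y-X\hat\theta)/n.
$$
Since $y-X\hat\theta=\tilde\epsilon+\Pi_P\epsilon-X\Delta$,
$$
|Z_h|\le\sqrt n(|\chi_h|+Cw). \tag{24}
$$
The variables $Z_h$ are jointly Gaussian, centered and independent of $V$. Each $(I-\Pi_P)h$ equals $Xv$ for a vector $v$ with boundedly many nonzero terms and one entry equal to one. A similar statement holds for differences of columns. Thus (D0) and (D2) imply, for large $n$ and $h\ne h'$,
$$
\tau^2\kappa/2\le\operatorname{Var}Z_h\le\tau^2K^2,\qquad \operatorname{Var}(Z_h-Z_{h'})\ge\tau^2\kappa. \tag{25}
$$
In particular, for each constant $M$, the event $|Z_h|>M(1+V^2)$ has probability bounded away from zero.

We compare the minimizer with three perturbations. All are feasible outside an event of vanishing probability. Indeed, $w\to0$ in probability, so the constraint on $\beta$ has a fixed positive margin. If the true main effects have no zero entries, then $\hat\eta\to\eta^*$ and the same holds for $\eta$. Otherwise, (A) makes the Euclidean constraint redundant for multipliers within $P_1$.

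**A null exposure.** Set one entry of $\beta_j$, $j\notin P_1$, to $\pm T_1$, with the sign of the corresponding $\chi_h$. By Lemma 1, $F$ changes by at most
$$
-T_1|\chi_h|+K^2T_1^2/2+T_1^2.
$$
Optimality gives $|\chi_h|\le CT_1$. By (13) and (24),
$$
|Z_h|\le C(\sqrt nT_1+V) \tag{26}
$$
for all columns of null exposures. If $\sqrt nT_1$ were bounded along a subsequence, (26) would fail with probability bounded away from zero. Hence $\sqrt nT_1\to\infty$.

Sudakov's inequality states that $N$ centered jointly Gaussian variables with pairwise $L^2$ distances at least $d$ have expected maximum at least $cd\sqrt{\log N}$ [18, Section 7.4]. Along any subsequence with $S\to\infty$, this inequality, (25) and Gaussian concentration give $\max_hZ_h\ge c\sqrt{\log S}$ with probability tending to one. Then (26) forces $T_1\ge c_0\nu$ for large $n$. Along subsequences with bounded $S$, the same bound follows from $\sqrt nT_1\to\infty$.

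**An eligible pair.** Set one non-free entry of $\eta_{jk}$ to $\pm T_2$. The corresponding entry of $\gamma_{jk}$ has absolute value between $cT_2$ and $CT_2$. With the appropriate sign, the preceding calculation gives $|Z_h|\le C(\sqrt nT_2+V)$. Hence $\sqrt nT_2\to\infty$.

**A degenerate pair.** Assume $B=O(n^{-1/2})$. Choose a non-free entry of $\eta_{jk}$ so that the corresponding entry of $\gamma_{jk}$ is $\pm n^{-1/2}$, with the sign of $\chi_h$. Also set one free entry to $\pm U$. This creates an entry of $\gamma_{jk}$ of size at most $UR_1\|\Delta\|_2\le Cw$. Choose its sign so that its linear contribution to the loss is nonpositive. Optimality gives
$$
0\le-|\chi_h|/\sqrt n+C(n^{-1}+w^2)+\sqrt2\,\ell_2Ue^{-U/\sigma}.
$$
By (24), $|Z_h|\le C(1+V^2+\lambda_2e^{-U/\sigma})$. This can hold with probability tending to one only if $\lambda_2e^{-U/\sigma}\to\infty$, which is (C3). ∎

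### B.5. *Proof of Theorem 3*

Let $\underline\ell=\min(\ell_1,\ell_2)$ and $\Delta=\tilde\theta-\theta^*$. By (6), (11) and (13),
$$
\|\Delta\|_2+\|X\Delta\|_n=O_p(\sqrt{s/n}+B)=o_p(\underline\ell)=o_p(1).
$$
The nonzero entries of $\theta^*$ have absolute value at least $b^3$, so $\tilde\theta$ has support $P$ with probability tending to one. By (7),
$$
\max_g\|X_g^\top(y-X\tilde\theta)\|_2/n\le z+K\|X\Delta\|_n=o_p(\underline\ell).
$$
With probability tending to one, continuity then gives a neighborhood of $\tilde\xi$ in $\Xi$ on which
$$
\max_g\frac{\|X_g^\top(y-X\theta_P)\|_2}{n}\le\frac{b^2\underline\ell}{16},\qquad \|\beta\|_\infty\le\frac2b,\qquad \rho(\xi_g)\ge\frac{\|\xi_g\|_2}2\quad(g\notin P).
$$
On this neighborhood, $\|\theta_g\|_2\le4b^{-2}\|\xi_g\|_2$. By (8) and the definition of $\tilde\xi$,
$$
F(\xi)\ge F(\xi_P)+\tfrac14\underline\ell\,\|\xi_{P^c}\|_{2,1}\ge F(\tilde\xi).\quad∎
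$$

### B.6. *Proof of Proposition 2*

Up to a constant, the loss is $\frac12\|\theta-\theta^*-\phi\|_2^2$, where $\phi=X^\top\epsilon/n\sim N(0,\tau^2I/n)$. On $\mathcal E$, the multipliers of true pairs lie in $[0.74,1.36]$ and all other multipliers vanish. Hence $\|\hat\eta\|_2^2\le m(m-1)$. Since $R_2^2=2m(m-1)$, we may add multipliers with total squared norm up to $m(m-1)$.

(a) Set $\beta_S=h=m^{-2}$ and $\eta_{kS}=\sqrt{m-1}\,\operatorname{sign}(\phi_{kS})$ for $k\le m$. This point is feasible, and $F$ changes by at most
$$
-0.9h\sqrt{m-1}\sum_{k\le m}|\phi_{kS}|+h|\phi_S|+\tfrac12h^2(1+1.21m^2)+\ell_1h+\ell_2m^{3/2}e^{-\sqrt{m-1}}.
$$
After division by $h$, the positive terms are $O_p(1)$. By the law of large numbers, the negative term has order $m^{3/2}/\sqrt n\to\infty$. The change is therefore negative with probability tending to one, which contradicts optimality.

(b) We may assume $\|\phi\|_\infty\le0.1$, since this event has probability tending to one. Deleting $\hat\eta_{12}$ raises the loss by at most one. Optimality gives $\ell_2\rho(\hat\eta_{12})\le1$, and hence $\ell_2\le2e^{2/\sigma}$.

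Let $\phi'$ be the second entry of $\phi_S$, and let $\phi''$ be the first entry of $\phi_{1S}$. Set the second entry of $\hat\beta_S$ to zero. This raises the loss by at most $(\phi')^2/2$ and does not raise the penalty. Next set
$$
\eta_{1S}=\big(\phi''/(\hat\beta_1\hat\beta_{S,1}),\ m-1\big)^\top.
$$
The new point is feasible and has $\gamma_{1S}=(\phi'',0)^\top$. This lowers the loss by $(\phi'')^2/2$. The added penalty is at most $2me^{-(m-3)/\sigma}=o(1/n)$.

Outside an event of vanishing probability, $\mathcal E$ therefore implies $(\phi'')^2\le(\phi')^2+o(1/n)$. Since $\phi'$ and $\phi''$ are independent $N(0,\tau^2/n)$ variables, the probability of this inequality tends to $1/2$. ∎
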